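# The approximability of the minmax relative regret shortest path problem with interval data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of choosing a path whose relative excess over the shortest path is as small as possible in the worst case. Arc lengths range over nonnegative intervals, and every origin–destination path is assumed to have positive length in every realization. We show that on acyclic digraphs the problem has a polynomial time approximation scheme. On general digraphs we show that its approximability is, up to constant factors, that of the minmax shortest path problem with an arbitrary list of scenarios. Hence it has a randomized quasi-polynomial $O(\log^2 n)$-approximation algorithm. Unless $\mathcal{NP}$ has subexponential algorithms, no deterministic quasi-polynomial algorithm attains the ratio $\log^{2-\gamma}n$ for a fixed $\gamma>0$, even on planar digraphs with node degree at most three.

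*Keywords:* Robust optimization; Shortest path problem; Interval data; Relative regret; Approximation scheme

## 1. Introduction

This paper studies how well one can choose a route in a network whose arc lengths are only known to lie in intervals. The route is fixed in advance and is later compared with the route that turns out to be shortest. The book of Kouvelis and Yu [11] considers two such comparisons. The *regret* is the difference between the two lengths. The *relative regret* is this difference divided by the shortest length.

Our problem is to find a path of least maximum relative regret. We call it Ratio-RRSPP. The name RRSPP (relative robust shortest path problem) is used by Zieliński [14] for the version with the plain difference. RRSPP is a limiting case of Ratio-RRSPP, obtained by putting a very long arc in front of the origin.

Zieliński [14] proved that RRSPP is $\mathcal{NP}$-hard, even for planar acyclic digraphs with node degree three. This confirmed a conjecture, suggested by the hardness of the version with a discrete scenario set, and he asked for approximation algorithms. Averbakh and Lebedev [2] proved strong $\mathcal{NP}$-hardness for acyclic digraphs. Kasperski and Zieliński showed that a shortest path for the interval midpoints is a 2-approximation [8], and gave a fully polynomial time approximation scheme (FPTAS) for series-parallel graphs [9]. Lower bounds for other interval problems have recently appeared in [15]. Discrete scenario sets are harder: the minmax path problem then has superconstant lower bounds [10], and its quasi-polynomial approximability is about $\log^2 n$ [4,12].

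Less has been published on the relative regret with interval data. Averbakh [1] studied its evaluation and the complexity of its minimization. Coco et al. [5] gave an integer program and heuristics for paths. The factor 2 of [8] does not carry over, because the optimal ratio may be exponentially large and realizations of very different magnitudes then matter at the same time.

Our main result is a polynomial time approximation scheme (PTAS) for Ratio-RRSPP on all acyclic digraphs, with no bound on the lengths or on the optimal ratio. It also applies to RRSPP on these graphs. We then show that on general digraphs Ratio-RRSPP and the discrete scenario minmax problem reduce to each other with a constant loss in the approximation ratio. Planar instances of the latter give planar instances of the former with degree at most three. Thus, of the three restrictions in [14], acyclicity alone gives a PTAS, while the other two together do not even give a constant ratio, under the complexity assumption of [4].

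## 2. Problem definition

Let $G=(V,A)$ be a digraph with $n$ nodes, an origin $o$ and a destination $d$. Parallel arcs are allowed. Each arc $e$ has an interval $[l(e),u(e)]$ with nonnegative integer bounds, and $\delta=u-l$. A *scenario* is a function $s$ on $A$ with $l\le s\le u$. Paths are treated as arc sets, and functions on arcs are extended to sets by summation. Let $P$ be the set of paths from $o$ to $d$. We assume that $P\neq\emptyset$ and $L=\min_{q\in P}l(q)>0$, so that the following ratio is defined.

**Definition 1.** The maximum relative regret of $p\in P$ is
$$r(p)=\max_{s}\max_{q\in P}\frac{s(p)-s(q)}{s(q)}.$$
Ratio-RRSPP is the problem of minimizing $r(p)$. Its optimal value is denoted by $r^*$.

We approximate $r$ itself, which is more demanding than approximating the ratio $1+r$. Put
$$f(p,q)=\max_s\,(s(p)-s(q))=l(p)+\delta(p\setminus q)-l(q)=u(p)-\delta(p\cap q)-l(q).$$
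RRSPP is the problem of minimizing $\max_q f(p,q)$. The scenario equal to $l$ on $q$ and to $u$ elsewhere maximizes $s(p)-s(q)$ and also minimizes $s(q)$. This gives the following known fact.

**Statement 1** (cf. Averbakh [1]). We have $r(p)=\max_{q\in P}f(p,q)/l(q)$. Thus $r(p)\le r$ if and only if every $q\in P$ satisfies the equivalent inequalities
$$u(p)\le(1+r)l(q)+\delta(p\cap q),\qquad l(p)+\delta(p\setminus q)\le(1+r)l(q).\tag{1}$$

One shortest path computation tests (1), so $r(p)$ can be computed in polynomial time by binary search.

We use two reference paths. The first is the *midpoint path* of [8], which minimizes $l+u$.

**Lemma 1.** *Let $S$ be a midpoint path and let $r(p)\le r\le 1/2$. Then $l(S)\le3L$, $f(p,S)\ge0$, $\delta(p\triangle S)\le6rL$ and $r(S)\le4r$.*

**Proof.** The choice of $S$ gives $f(S,p)\le f(p,S)\le r\,l(S)$. We have $l(S)-l(p)\le f(S,p)$, and $l(p)\le(1+r)L$ by (1). Hence $l(S)\le(1+r)L/(1-r)\le3L$. The next two claims follow from $f(S,p)+f(p,S)=\delta(p\triangle S)$. Finally, $f(S,q)\le f(S,p)+f(p,q)\le3rL+r\,l(q)\le4r\,l(q)$ for all $q\in P$. □

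The second is a path $S$ with $l(S)=L$. Let $v_0,\dots,v_h$ be its nodes. For $i<j$, let $S[i,j]$ be its segment from $v_i$ to $v_j$. Let $c(i,j)$ be the least $l$-length of a path from $v_i$ to $v_j$ with no arc in $S$, or $\infty$ if there is none.

**Lemma 2.** (a) *If the segments $S[i,j]$, $(i,j)\in J$, are arc disjoint, then every $p\in P$ satisfies*
$$\sum_J\delta(p\cap S[i,j])\le(1+r(p))\Big(L+\sum_Jc(i,j)\Big).$$
(b) *For every $q\in P$ there is a set $J$ of at most $h$ pairs whose segments cover $S\setminus q$ and for which $\sum_Jc(i,j)\le l(q)$.*

**Proof.** (a) We may assume that the right side is finite. Replace each of the segments by a path of length $c(i,j)$ with no arc in $S$. The resulting walk contains a path $q\in P$ avoiding all these segments. Apply (1) to $q$.

(b) Cut $q$ at its nodes on $S$. Each of the at most $h$ pieces is an arc of $S$ or contains no such arc. Let $J$ consist of the pairs $i<j$ for which a piece of the second kind leads from $v_i$ to $v_j$. For each $g$, some piece leads from a node $v_i$ to a node $v_j$ with $i<g\le j$. If the $g$th arc of $S$ is not in $q$, this piece is of the second kind. □

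## 3. The approximability of Ratio-RRSPP in acyclic graphs

**Theorem 1.** *For every fixed $\varepsilon>0$ there is a polynomial algorithm which, given an instance of Ratio-RRSPP on an acyclic digraph, finds a path $p$ with $r(p)\le(1+\varepsilon)r^*$.*

By (1), choosing $p$ amounts to charging tolls $\delta$ on its arcs so that every path becomes long. Node potentials certify this, as in the integer program of [7], but a dynamic program cannot remember a whole potential. Lemma 4 shows that it is enough to keep potentials on a few auxiliary paths at a time. What remains are conditions on sums over overlapping ranges of arcs of $p$, and these are handled by Lemma 3.

A digraph is *layered* if its nodes are divided into levels $0,\dots,N$ and every arc leads from some level $\tau-1$ to level $\tau$. Such an arc belongs to *layer* $\tau$. A *through path* leads from level $0$ to level $N$. We write $|\cdot|$ for the $\ell_1$-norm of a vector and for the length of a subset of the real line.

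Let $H$ be a layered digraph in which each arc has a rational price and a nonzero vector in $\mathbb Z_{\ge0}^{\kappa}$, written in binary. For a path in $H$, let $X(i,j)$ be the sum of its vectors in layers $i+1,\dots,j$. Suppose that for each node $\sigma$, of level $\tau$ say, and all $i<\tau\le j$, we are given a polynomially computable function $T_{\sigma,i,j}$ of two vectors, which is 1-Lipschitz in the $\ell_1$-norm. The *$(i,\tau,j)$-value* of a path through $\sigma$ is $T_{\sigma,i,j}(X(i,\tau),X(\tau,j))$.

A path is *exact* if all its values are at most $0$. It is *$\eta$-good* if, for any two of its levels $i<j$, its $(i,\tau,j)$-value is at most $\eta|X(i,j)|$ for some $\tau\in(i,j]$.

**Lemma 3.** *For fixed $\kappa$ and $\eta\in(0,1]$ there is a polynomial algorithm which, whenever an exact through path exists, returns an $\eta$-good through path whose price is at most that of every exact through path.*

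**Proof.** Put $\xi=\eta/100$. Fix a cheapest exact through path and denote its sums by $X^*$. We first show that each of its segments can be cut at a place where the neighbouring sums have a short description. The description resembles the histograms of [6], and the subdivision rule resembles that of [3].

**Property 1.** *One can construct in polynomial time, without knowing $X^*$, a family $\Psi$ of functions $\{0,\dots,N\}\to\mathbb Q^\kappa$ with the following property. For all levels $\alpha<\beta$, with $M=|X^*(\alpha,\beta)|$, there are $\tau\in(\alpha,\beta]$ and $\varphi,\psi\in\Psi$ such that*
$$|X^*(\alpha,\tau)|\ge M/3,\qquad |X^*(\tau-1,\beta)|\ge M/3,\tag{2}$$
*and, for $\alpha\le i<\tau\le j\le\beta$,*
$$|\varphi(i)-X^*(i,\tau-1)|\le\xi|X^*(i,\tau)|,\qquad|\psi(j)-X^*(\tau,j)|\le\xi|X^*(\tau-1,j)|.\tag{3}$$

To prove this, give each layer $j\in(\alpha,\beta]$ the mass $|X^*(j-1,j)|$, and give all other indices mass $0$. Represent the layers, in order, by consecutive subintervals of $[0,M]$ whose lengths are their masses. Choose $\omega$ uniformly in $[M/3,2M/3]$ and let $\tau$ be the layer containing it. Then (2) holds. With probability at least $3/4$, the mass of $\tau$ is at least $M/(12N)$.

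Let $\lambda=1+\lceil\log_2N\rceil$. A *block* is a subset of $\{1,\dots,2^{\lambda-1}\}$ of the form $\{h2^\nu+1,\dots,(h+1)2^\nu\}$. A block of mass $m>0$ is *near* if $\omega$ is within distance $3m/\xi$ of the interval representing it. This has probability at most $21m/(\xi M)$. The blocks of any one size have total mass $M$, so the expected number of near blocks is at most $21\lambda/\xi$. We can therefore fix $\omega$ so that at most $42\lambda/\xi$ blocks are near and the mass of $\tau$ is at least $M/(12N)$.

Start with the largest block and keep halving near blocks with more than one element. This gives a partition into $O(\lambda)$ blocks, one of which is $\{\tau\}$. For $j>\tau$, let $j'$ be the first element of the part containing $j$. If $j\le\beta$, then $|X^*(j',j)|\le(\xi/3)|X^*(\tau-1,j)|$, because that part is a singleton or is not near.

Let $\Delta$ be the power of two with $M\le\Delta<2M$. Let $h_0=O(\lambda)$ be the least integer with $(1-\xi/3)^{h_0}\le\xi/(72\kappa N)$. Put $\psi(j)=0$ for $j\le\tau$. For $j>\tau$, obtain $\psi(j)$ from $X^*(\tau,\min(j',\beta))$ by rounding each coordinate down to the set
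$$\{0\}\cup\{\Delta(1-\xi/3)^h:0\le h\le h_0\}.$$
For $j\le\beta$ the rounding error is at most $(\xi/3)|X^*(\tau,j)|+(\xi/3)M/(12N)$. Hence $\psi$ satisfies (3). The function $\varphi$ is constructed symmetrically.

Each of these functions is determined by $\Delta$, a binary tree with $O(\lambda)$ nodes, and $\kappa$ monotone sequences of $O(\lambda)$ terms from a set of $O(\lambda)$ values. There are polynomially many choices of $\Delta$ and $2^{O(\lambda)}$ choices of the rest. Let $\Psi$ contain all the functions so described. This proves Property 1.

We now describe the algorithm. A *key* consists of:

- nodes $\sigma,\sigma'$ in levels $\alpha<\beta$;
- a power of two $\Delta\ge1$, at most twice the total norm of all arc vectors, for which we put $g=\xi\Delta/(4N)$;
- a vector $z\in[0,\Delta]^\kappa$ whose coordinates are multiples of $g/\kappa$;
- optionally a pair $(\psi,e)$, and optionally a pair $(\varphi,e')$, where $\psi,\varphi\in\Psi$ and $e,e'$ are arcs.

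Let $|e|$ be the norm of the vector of $e$. A path from $\sigma$ to $\sigma'$ *fits* the key if it is $\eta$-good and
$$|X(\alpha,\beta)-z|\le(2(\beta-\alpha)-1)g,\tag{4}$$
$$|X(\alpha,j)-\psi(j)|\le21\xi|\psi(j)|+2\xi|e|\qquad(\alpha<j\le\beta),\tag{5}$$
$$|X(i,\beta)-\varphi(i)|\le21\xi|\varphi(i)|+2\xi|e'|\qquad(\alpha\le i<\beta).\tag{6}$$
A condition is omitted if its pair is absent.

The algorithm treats the keys by increasing $\beta-\alpha$. For each key it examines all paths made of a stored path, one arc and another stored path, where either stored path may be replaced by a single node. It stores the cheapest one that fits, if any. At the end it returns the cheapest stored through path. The running time is polynomial.

Call a key *true* if $\sigma,\sigma'$ lie on the fixed exact path and, with $M=|X^*(\alpha,\beta)|$, we have $M\le\Delta<2M$, $|z-X^*(\alpha,\beta)|\le g$ and
$$|\psi(j)-X^*(\alpha,j)|\le\xi(|X^*(\alpha,j)|+|e|),\qquad|\varphi(i)-X^*(i,\beta)|\le\xi(|X^*(i,\beta)|+|e'|)$$
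for the pairs present, in the ranges of (5) and (6). Put $E(i,j)=|X(i,j)-X^*(i,j)|$. By the triangle inequality, a path fitting a true key satisfies
$$E(\alpha,\beta)\le2(\beta-\alpha)g\le\xi M\tag{7}$$
and, if $(\psi,e)$ is present,
$$E(\alpha,j)\le21\xi|X^*(\alpha,j)|+4\xi(|X^*(\alpha,j)|+|e|).\tag{8}$$
The symmetric bound on $E(i,\beta)$ holds if $(\varphi,e')$ is present.

We claim that every true key stores a path whose price is at most that of the corresponding exact segment. Since a true key with $\alpha=0$ and $\beta=N$ exists, this proves the lemma.

We use induction on $\beta-\alpha$. Take $\tau,\varphi^\circ,\psi^\circ$ from Property 1, and let $e^\circ$ be the arc of the exact path in layer $\tau$. The segment $[\alpha,\tau-1]$ is a single node or has a true key with the pairs $(\psi,e)$ and $(\varphi^\circ,e^\circ)$. The segment $[\tau,\beta]$ is a single node or has a true key with the pairs $(\psi^\circ,e^\circ)$ and $(\varphi,e')$. Absent pairs remain absent. Join the two stored paths by $e^\circ$. The price is as claimed, and it remains to check that the path fits.

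The two smaller keys have no larger $g$. Hence $E(\alpha,\beta)\le2(\beta-\alpha-1)g$, which gives (4).

Condition (5) is inherited for $j<\tau$. For $j\ge\tau$, inequalities (7), (8) and (2) give
$$E(\alpha,j)\le\xi M+21\xi|X^*(\tau,j)|+4\xi M\le21\xi|X^*(\alpha,j)|-2\xi M.$$
Replacing $X^*(\alpha,j)$ by $\psi(j)$ on both sides costs at most $2\xi(M+|e|)$, so (5) follows. Condition (6) is symmetric.

Goodness is inherited for all pairs $i<j$ except those with $i<\tau\le j$. For these, (8) and its symmetric form give
$$E(i,\tau)+E(\tau,j)\le50\xi|X^*(i,j)|=(\eta/2)|X^*(i,j)|.$$
In particular $|X(i,j)|\ge|X^*(i,j)|/2$. The new path and the exact path have the same node in level $\tau$. By the Lipschitz property, the $(i,\tau,j)$-value of the new path is at most $\eta|X(i,j)|$. □

The next lemma concerns the following toll problem.

INPUT: A layered digraph $G$ with first level $\{o\}$ and last level $\{d\}$, in which each node lies on a path of $P$; a path $S\in P$; integer arc lengths $a$; positive integers $B,\Gamma$; budgets $\operatorname{cap}(i,j)\in\mathbb Q\cup\{\infty\}$ for levels $i<j$; and a set of *admissible* arcs. Each admissible arc $e$ has

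- a rational price $b(e)$;
- an integer toll vector $t_e$, supported on the arcs of its layer and nonnegative outside $S$, with $|t_e|\le\Gamma$;
- an integer weight $w(e)\ge\max(1,|t_e|)$.

A path $p\in P$ is admissible if its arcs are. For such a path put $t_p=\sum_{e\in p}t_e$, and let $D_p(x)$ be the distance from $o$ to $x$ under the lengths $a+t_p$. Let $w_p(i,j)$ be the weight of $p$ in layers $i+1,\dots,j$. For $q\in P$, let $w_p[q]$ be the weight of $p$ in the layers where $q$ and $S$ use different arcs.

**Lemma 4.** *Fix $\theta\in(0,1/4]$. In time polynomial in $B$, $\Gamma$ and the input size, one can compute a list of admissible paths with the following property. If an admissible path $p^*$ satisfies*
$$t_{p^*}(A\setminus S)\le B,\qquad(a+t_{p^*})(S)\le D_{p^*}(d)+B,\qquad w_{p^*}(i,j)\le\operatorname{cap}(i,j)\ \ (i<j),\tag{9}$$
*then the list contains a path $p$ with $b(p)\le b(p^*)$ and*
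$$(a+t_p)(q)\ge D_{p^*}(d)-5\theta(B+w_p[q])\qquad(q\in P),\tag{10}$$
$$(1-\theta)w_p(i,j)\le\operatorname{cap}(i,j)+\theta B\qquad(i<j).\tag{11}$$

**Proof.** Replace $a$ by the reduced lengths with respect to the $a$-distances from $o$. This shifts the lengths of all paths in $P$ equally and ensures $|D_p(x)|\le N\Gamma$.

Put $k=\lceil105/\theta^2\rceil$ and fix an order of the arcs. Consider sequences of at most $k$ paths in which each path is the lexicographically first $a$-shortest path between its end nodes, among those with no arc in $S$ or in an earlier member. Let $\mathcal R$ be the set of all paths occurring in such sequences. A sequence is determined by its end nodes, so $\mathcal R$ can be listed in polynomial time.

A *lane* is a path of $\mathcal R\cup\{S\}$ together with a *zone*, which is an interval of levels containing all levels of the path. A *certificate* for an admissible path $p$ consists of a family of lanes and an integer function $\pi$ on their nodes, subject to three conditions.

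1. The family contains $S$ with zone $[0,N]$. The lanes are coloured with $k+1$ colours, and lanes of the same colour have disjoint zones.
2. We have $\pi(o)=0$ and $|\pi(x)|\le N\Gamma+B$ for all $x$.
3. Each arc $(x,y)$ of a lane has nonnegative *slack* $(a+t_p)(x,y)-\pi(y)+\pi(x)$. The slacks, summed over all lanes, total at most $(k+3)B$.

A lane is *visible* for levels $i<j$ if its zone contains $[i,j]$. Let $d_{ij}$ be the $a$-distance after the arcs of all visible lanes are deleted. Define
$$\operatorname{ex}(i,j)=\max\{\pi(y)-\pi(x)-d_{ij}(x,y)\},$$
where $x$ and $y$ range over the nodes of visible lanes in levels $i$ and $j$, respectively. The value $-\infty$ is allowed.

**Property 2.** *Suppose that $\operatorname{ex}(i,j)\le\sum_{i<\tau\le j}\epsilon_\tau$ for all $i<j$, where $\epsilon_\tau\ge0$. Then every $q\in P$ satisfies $(a+t_p)(q)\ge\pi(d)-\sum\epsilon_\tau$, the sum being over the layers where $q$ differs from $S$.*

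Consider a subpath $q'$ of $q$ from $x$ in level $i$ to $y$ in level $j$, both on lanes whose zones contain $[i,j]$. We show by induction on $j-i$ that $(a+t_p)(q')\ge\pi(y)-\pi(x)-\sum\epsilon_\tau$, with the sum over the layers where $q'$ differs from $S$. The case $i=j$ is trivial.

If $q'$ contains an arc of a visible lane, that arc has nonnegative slack. Induction applies to the parts before and after it, since a visible lane remains visible for smaller intervals. Otherwise $q'$ has no arc of $S$, so its tolls are nonnegative and
$$(a+t_p)(q')\ge d_{ij}(x,y)\ge\pi(y)-\pi(x)-\operatorname{ex}(i,j).$$
Taking $q'=q$ proves Property 2.

**Property 3.** *A path $p^*$ satisfying (9) has a certificate with $\pi(d)\ge D_{p^*}(d)-\theta B$ and $\operatorname{ex}(i,j)\le4\theta w_{p^*}(i,j)$ for all $i<j$.*

Write $D=D_{p^*}$ and $t=t_{p^*}$. Give level $\tau$ and its nodes the *position* $M_\tau=w_{p^*}(0,\tau)$. A *window* is a real interval $W=[h2^\nu,(h+2)2^\nu)$ with integers $h,\nu\ge0$, $h2^\nu\le M_N$ and $2^\nu<2M_N$. Let $7W$ be the concentric half-open interval seven times as long.

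Start with the single lane $S$. Treat the windows by decreasing length, and for each length take those with even $h$ first. For a window $W$, repeat the following step as long as it applies. Suppose that there are nodes $x,y$ positioned in $W$ and a path from $x$ to $y$, arc disjoint from all present lanes, whose $a$-length is less than
$$D(y)-D(x)-\theta|W|.$$
If some point of $7W$ already lies in $k$ marked intervals, declare $W$ *blocked* and go to the next window. Otherwise, make the lexicographically first shortest such path from $x$ to $y$ a lane. Its zone consists of the levels positioned in $7W$. Mark a new copy of $7W$.

No point ever lies in more than $k$ marked intervals. Hence each level lies in at most $k+1$ zones. Since the zones are intervals, the required colouring exists.

*The new lanes belong to $\mathcal R$.* Say that a new lane depends on an earlier new lane if both have arcs in a common layer. Their windows then intersect. Follow a chain of dependencies from a lane $R$, and let $W_0,\dots,W_m$ be the distinct windows met, in order. Their lengths do not decrease. Each length occurs at most twice, since distinct intersecting windows of equal length have different parity. Therefore $|W_0|+\dots+|W_{m-1}|\le3|W_m|$, and $W_0\subseteq7W_m$.

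It follows that at most $k$ lanes, including $R$, can be reached from $R$ by dependencies. List them in order of creation. A new lane omitted from the list has no arc in the layers of any listed lane created after it, so it did not affect the choice of that lane. The list is thus one of the sequences defining $\mathcal R$.

*The blocked windows cover little.* A lane $R$ from $x$ to $y$ created for $W$ satisfies
$$a(R)+\theta|W|<D(y)-D(x)\le a(R)+t(R).\tag{12}$$
The new lanes are arc disjoint and avoid $S$, so their tolls sum to at most $B$. By (12), the marked intervals have total length at most $7B/\theta$. The set $F$ of points covered $k$ times therefore has $|F|\le7B/(\theta k)$.

When $W$ is blocked, the ends of all intervals marked so far are multiples of $|W|/2$. Hence $F\cap7W$ contains an interval of length $|W|/2$. Then $W$ lies in the concentric 15-fold enlargement of that interval, and so in that of a component of $F$. Thus the union $Y$ of the blocked windows has $|Y|\le15|F|\le\theta B$.

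*The potential.* For a lane node $x$ in level $\tau$ put
$$\pi(x)=D(x)-|Y\cap[0,M_\tau)|.$$
Condition 2 and the bound on $\pi(d)$ follow. The slacks with respect to $D$ are nonnegative. They sum to at most $B$ on $S$ by (9), and to at most $t(R)$ on a new lane $R$ by (12). Passing from $D$ to $\pi$ decreases no slack and adds at most $(k+1)|Y|$ in total. This gives condition 3.

Now let $i<j$ and $\mu=M_j-M_i\ge1$. Taking the least $2^\nu\ge\mu$, we find a window $W$ containing $M_i$ and $M_j$ with $|W|<4\mu$. Let $x,y$ be as in the definition of $\operatorname{ex}(i,j)$.

If $W$ is blocked, then $\pi(y)-\pi(x)=D(y)-D(x)-\mu$. This is at most $d_{ij}(x,y)$, since any path from $x$ to $y$ has toll at most $\mu$.

If $W$ is not blocked, consider the lanes present when its treatment ended. Any of them with an arc between levels $i$ and $j$ is $S$, or comes from a window $W'$ that meets $W$ and is at least as long. In the latter case $W\subseteq7W'$, so in both cases the lane is visible. Since the step no longer applied to $W$,
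$$\pi(y)-\pi(x)\le D(y)-D(x)\le d_{ij}(x,y)+\theta|W|.$$
This proves Property 3.

It remains to search for a certificate. We build a layered digraph $H$ whose nodes are *states*. A state of level $\tau$ records a node of $G$ in that level and the total slack so far, which is at most $(k+3)B$. For each colour it records either nothing, or a lane whose zone contains $\tau$ together with the value of $\pi$ at the node of that lane whose level is nearest to $\tau$. The lane $S$ is always present, and the values obey condition 2. Lanes passing through the same node of level $\tau$ must carry the same value. In level $0$ the total slack is zero.

Two states in levels $\tau-1$ and $\tau$ are joined by an arc for each admissible arc $e$ between their nodes, provided that:

- every lane of either state whose zone contains both levels occurs in both, with the same colour;
- such a lane keeps its value if it has no arc in layer $\tau$, and otherwise the slack of its arc, computed with $t_e$, is nonnegative;
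- the total slack increases by the sum of these slacks.

The digraph $H$ has polynomial size. Its through paths correspond to the admissible paths together with their certificates.

Give such an arc of $H$ the price $b(e)$ and a vector with $2k+3$ coordinates. The first coordinate is $w(e)$. For each colour, two coordinates hold the positive and negative parts of $\pi(y)-\pi(x)-a(x,y)$, where $(x,y)$ is the lane arc of that colour in layer $\tau$. They are zero if there is no such arc. If $\zeta_\tau$ denotes the sum of the slacks in layer $\tau$, the vector has norm at most $(k+2)w(e)+\zeta_\tau$.

Let $i<\tau\le j$. The state $\sigma$ in level $\tau$ records all lanes visible for $i,j$, so it determines $d_{ij}$. No other lane with the colour of a visible lane has an arc between these levels. Hence, on a visible lane, $\pi$ in level $i$ equals a number determined by $\sigma$ and $i$ plus a difference of two coordinates of $X(i,\tau)$. The same holds in level $j$ with $X(\tau,j)$. Consequently
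$$\max\{0,\ \operatorname{ex}(i,j)-4\theta w_p(i,j),\ w_p(i,j)-\operatorname{cap}(i,j)\}\tag{13}$$
is a maximum of affine functions of $(X(i,\tau),X(\tau,j))$ that are determined by $\sigma,i,j$ and whose linear coefficients lie in $[-1,1]$. We take this maximum as $T_{\sigma,i,j}$. It is 1-Lipschitz, and on a through path its value does not depend on $\tau$.

For each possible value of $\pi(d)$, keep only the last-level states with that value and apply Lemma 3 with $\eta=\theta/(k+3)$. List the admissible paths obtained.

The certificate of Property 3 is an exact through path. The run with its value of $\pi(d)$ therefore returns a path $p$ with $b(p)\le b(p^*)$, and a certificate for which (13) is at most
$$\theta w_p(i,j)+\eta\sum_{i<\tau\le j}\zeta_\tau$$
for all $i<j$. Since $\eta\sum_\tau\zeta_\tau\le\theta B$, we obtain (11). Property 2 with $\epsilon_\tau=5\theta w_p(\tau-1,\tau)+\eta\zeta_\tau$ gives (10). □

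**Proof of Theorem 1.** We may assume that $\varepsilon\le1$ is rational. Put $\theta=\varepsilon/250$. Delete the nodes that lie on no path of $P$, number the others topologically, and subdivide the arcs to make $G$ layered. One piece of each arc keeps its interval and the others get $[0,0]$. Put $B_0=\lceil N/\theta\rceil$, so that $N\le\theta B_0$.

If $r^*=0$, a midpoint path is optimal by Lemma 1. Otherwise $1/u(A)\le r^*\le u(A)$. We try polynomially many numbers $r$, one of which satisfies $r^*\le r\le(1+\theta)r^*$, and return the best path found. It suffices to find, for this $r$, a path with $r(p)\le(1+107\theta)r$.

Let $p^*$ be optimal and put $\rho=1+r$. Multiplying all interval bounds by a positive rational number changes no relative regret.

*Case 1: $r\le1/2$.* Scale so that $rL=B_0$, and let $S$ be a midpoint path. Put $\delta'=\lceil\delta\rceil$, and let $e_S$ be the arc of $S$ in the layer of $e$. With $\mathbf 1$ denoting indicator vectors, apply Lemma 4 to
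$$a=\lceil\rho l\rceil+\delta'\mathbf 1_S,\qquad t_e=\delta'(e)\mathbf 1_e-\delta'(e_S)\mathbf 1_{e_S},\qquad w(e)=|t_e|+1,\qquad b=u.$$
Take $B=\Gamma=\operatorname{cap}(i,j)=7B_0$, and let $e$ be admissible when $|t_e|\le\Gamma$. Note that $a+t_p=\lceil\rho l\rceil+\delta'\mathbf 1_p$.

By Lemma 1, the weight of $p^*$ is at most $6B_0+3N\le B$. So $p^*$ is admissible and meets the first and third conditions of (9). By (1), $D_{p^*}(d)\ge u(p^*)$. The second condition now follows from Lemma 1:
$$(a+t_{p^*})(S)-u(p^*)\le r\,l(S)-f(p^*,S)+2N\le3B_0+2N\le B.$$

Let $p$ be the path given by Lemma 4. Its weight is at most $2B$ by (11). By (10), every $q\in P$ satisfies
$$u(p)\le D_{p^*}(d)\le\rho l(q)+\delta(p\cap q)+2N+15\theta B.$$
Hence $f(p,q)\le r\,l(q)+107\theta rL\le(1+107\theta)r\,l(q)$.

*Case 2: $r>1/2$.* Scale so that $\rho L=B_0$, and let $S$ be a path with $l(S)=L$. The values of $\delta$ may now be exponentially large. We truncate them in the tolls and control their full size through the budgets. Put $B=2B_0$, $\Gamma=B_0^2$ and $\delta'=\min(\lfloor\delta\rfloor,\Gamma)$. Apply Lemma 4 with all arcs admissible and
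$$a=\lceil\rho l\rceil,\quad t_e=\delta'(e)\mathbf 1_e,\quad w=\lfloor\delta\rfloor+1,\quad b=l+\delta',\quad\operatorname{cap}(i,j)=3B_0+\rho c(i,j).$$

By (1), $\delta(p^*\setminus S)\le B_0$ and $b(p^*)\le D_{p^*}(d)$. The latter gives $(a+t_{p^*})(S)-D_{p^*}(d)\le a(S)\le B$. By Lemma 2(a), $w_{p^*}(i,j)\le N+B_0+\rho(L+c(i,j))\le\operatorname{cap}(i,j)$. Thus (9) holds.

For the path $p$ given by Lemma 4, inequality (10) and $b(p)\le D_{p^*}(d)$ imply
$$l(p)+\delta'(p\setminus q)\le\rho l(q)+11\theta B_0+5\theta w_p[q]\qquad(q\in P).\tag{14}$$
For $q=S$ the right side is $(1+11\theta)B_0<\Gamma$. So no arc of $p\setminus S$ is truncated, and
$$l(p)+w(p\setminus S)\le2B_0.\tag{15}$$

Fix $q\in P$ and put $Z=l(p)+\delta(p\setminus q)$.

Suppose first that $\delta(p\setminus q)<\Gamma$. Then no arc of $p\setminus q$ is truncated, so the left side of (14) is at least $Z-N$. Every arc counted in $w_p[q]$ lies outside $q$ or outside $S$, whence $w_p[q]\le Z+3B_0$. Since $B_0\le\rho l(q)$, we get $(1-5\theta)Z\le(1+27\theta)\rho l(q)$.

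Suppose next that $\delta(p\setminus q)\ge\Gamma$. Sum (11) over the pairs of Lemma 2(b) and use (15). This gives $(1-\theta)Z\le\rho l(q)+6NB_0$. Since $NB_0\le\theta\Gamma\le\theta Z$, we get $(1-7\theta)Z\le\rho l(q)$.

In both situations $Z\le(1+35\theta)\rho l(q)$. By Statement 1 and $\rho<3r$, we have $r(p)\le r+35\theta\rho\le(1+105\theta)r$. □

**Corollary 1.** *On acyclic digraphs, the scheme of Theorem 1 also gives a PTAS for RRSPP. Ratio-RRSPP has no FPTAS on these graphs unless $\mathcal P=\mathcal{NP}$.*

**Proof.** Given an instance of RRSPP, let $R(p)=\max_qf(p,q)$ and $U=u(A)+1$. Put an arc of fixed length $C=\lceil U/\varepsilon\rceil$ in front of the origin. Then $R(p)/(C+U)\le r(p)\le R(p)/C$. So a $(1+\varepsilon)$-approximation for $r$ is a $(1+\varepsilon)^2$-approximation for $R$. An FPTAS would thus solve RRSPP exactly on acyclic digraphs with interval bounds in $\{0,1\}$, and that problem is $\mathcal{NP}$-hard [2]. □

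## 4. The approximability of Ratio-RRSPP in general graphs

We compare Ratio-RRSPP with the following discrete scenario problem, Minmax-SPP.

INPUT: A digraph with an origin and a destination, and a list $s_1,\dots,s_K$ of nonnegative rational arc length functions.

OUTPUT: An origin–destination path $p$ minimizing $\operatorname{val}(p)=\max_ks_k(p)$.

**Theorem 2.** *There are polynomial reductions with the following properties.*

(a) *An instance of Ratio-RRSPP with $n$ nodes is mapped to an instance of Minmax-SPP with $n$ nodes and at most $n^2$ scenarios. An $\alpha$-approximate solution of the latter yields a $30\alpha$-approximate solution of the former.*

(b) *An instance of Minmax-SPP is mapped to an instance of Ratio-RRSPP. An $\alpha$-approximate solution of the latter yields a $4\alpha$-approximate solution of the former. A planar digraph can be mapped to a planar digraph with node degree at most three.*

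**Proof.** (a) Let $S$ and $c(i,j)$ be as in Lemma 2. Replace each arc of $S$ by two parallel copies, called *global* and *local*. Scenario $s_0$ has the value $l(e)/L$ on local copies and $u(e)/L$ on all other arcs. For each pair with $0<c(i,j)<\infty$, scenario $s_{ij}$ has the value $\delta(e)/c(i,j)$ on the local copies of arcs of $S[i,j]$, and $0$ elsewhere. If $c(i,j)=0$, these local copies are deleted.

Let $p'$ be a path in the new graph and let $p\in P$ be its image. For $q\in P$, take $J$ from Lemma 2(b). Then
$$l(p)+\delta(p\setminus q)\le L\,s_0(p')+\operatorname{val}(p')\sum_Jc(i,j)\le2\operatorname{val}(p')\,l(q).$$
Hence $1+r(p)\le2\operatorname{val}(p')$.

Conversely, let $p^*$ be optimal and put $\rho=1+r^*$. Call $S[i,j]$ *heavy* if $\delta(p^*\cap S[i,j])\ge2\rho c(i,j)$. Lift $p^*$ by using global copies inside heavy segments and local copies elsewhere on $S$. The lifted path uses no deleted copy, and its length is at most $2\rho$ in each scenario $s_{ij}$.

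Take a minimal family of heavy segments covering the union of all heavy segments. Its members, taken alternately, form two families of arc disjoint segments. For either family, Lemma 2(a) shows that $x=\sum\delta(p^*\cap S[i,j])$ satisfies $x\le\rho L+x/2$, so $x\le2\rho L$. Also $l(p^*)+\delta(p^*\setminus S)\le\rho L$ by (1). The lifted path therefore has length at most $5\rho$ in $s_0$.

So an $\alpha$-approximate $p'$ gives $r(p)\le10\alpha(1+r^*)$. This is at most $30\alpha r^*$ if $r^*\ge1/2$. Otherwise a midpoint path is 4-approximate by Lemma 1. We return the better of the two paths.

(b) Let the given digraph be $G'$, with origin $o'$ and destination $d'$. We may assume that its lengths are integers and its optimum is at least $1$, since an optimum of $0$ is easy to detect and attain. As in [14], we use arcs with very large upper bounds, which are useful only to the competing path $q$.

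Replace each arc $e$ of $G'$ by a path of $2K+1$ arcs. Its even-numbered arcs are the *items* $(e,1),\dots,(e,K)$, and the others are *links*. Add nodes $o,z_0,\dots,z_K=d$, an arc $(o,z_0)$ with interval $[1,1]$, and links $(z_0,o')$ and $(d',z_K)$. For each $k$, add *connectors* that join all the items $(e,k)$, in any order, into a path $C_k$ from $z_{k-1}$ to $z_k$. Add also a *bypass* $(z_{k-1},z_k)$. The intervals are as follows.

| Arc | Interval |
|---|---|
| link | $[K,K]$ |
| item $(e,k)$ | $[0,\Lambda s_k(e)]$ |
| connector | $[0,\Omega]$ |
| bypass | $[1,\Omega]$ |

Here $\Lambda$ is the sum of all lower bounds and $\Omega=(K+1)\big(1+\Lambda\sum_{k,e}s_k(e)\big)$.

The paths $p\in P$ without connectors and bypasses correspond to the origin–destination paths $p'$ of $G'$. We claim that they satisfy
$$\Lambda\operatorname{val}(p')/2\le r(p)\le2\Lambda\operatorname{val}(p').\tag{16}$$
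For the lower bound, let $q$ use the $k$th bypass and all paths $C_{k'}$ with $k'\ne k$. Then $l(q)=2\le l(p)$ and $\delta(p\setminus q)=\Lambda s_k(p')$.

For the upper bound, take any $q\in P$. If $q$ contains a link, then $l(q)\ge K$ and $\delta(p\setminus q)\le K\Lambda\operatorname{val}(p')$. Otherwise $q$ uses some number $m$ of bypasses and $K-m$ whole paths $C_k$. Then $l(q)=1+m$ and $\delta(p\setminus q)\le m\Lambda\operatorname{val}(p')$. In both cases $f(p,q)/l(q)\le l(p)+\Lambda\operatorname{val}(p')$. As $l(p)\le\Lambda$, this proves (16).

If $p$ contains a connector or a bypass, that arc is avoided by the path using all bypasses or by the path using all $C_k$. Both have $l$-length at most $K+1$, so $r(p)\ge\Omega/(K+1)-1$. The lower bound in (16) then holds with an arbitrary $p'$. Thus every $\alpha$-approximate $p$ yields a $4\alpha$-approximate $p'$.

Now suppose that $G'$ is planar. Draw $(o,z_0),C_1,\dots,C_K$ along a line and the bypasses above it. The links and items form a planar graph. By Pach and Wenger [13], a planar graph can be drawn in polynomial time without crossings, with its nodes at any prescribed distinct points and linearly many bends per edge. Apply this with the items contracted to their points on the line. Then perturb the drawing and expand the items to very short segments, keeping $(o,z_0)$ very short too. There are polynomially many crossings, each between a link and a connector or bypass.

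Put a new node at each crossing. Each piece of a link gets $[K,K]$. One piece of each bypass gets $[1,\Omega]$, and all other pieces of bypasses and connectors get $[0,\Omega]$. Compute $\Lambda$ and $\Omega$ after this step. A path without links cannot turn at a new node, and neither can a path without connectors and bypasses. The above argument therefore remains valid.

Finally, replace each node of degree above three by a directed cycle of $[0,0]$ arcs, with one node for each incident arc in the cyclic order of the drawing. This preserves planarity. Each origin–destination path of either graph gives one of the other graph that is no longer in any scenario, so the guarantee is preserved. □

We combine Theorem 2 with two known results.

**Statement 2** (Li et al. [12]; Carlson et al. [4, Theorem 1.4 and its construction]). Minmax-SPP has a randomized $O(\log n\log K)$-approximation algorithm running in quasi-polynomial time. If $\mathcal{NP}\not\subseteq\bigcap_{\gamma>0}\mathrm{DTIME}(2^{n^\gamma})$, then no deterministic quasi-polynomial algorithm approximates it within $O(\log^{2-\gamma}I)$ for a fixed $\gamma>0$, where $I$ is the instance size. The lower bound holds for series-parallel digraphs.

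Series-parallel digraphs are planar, so we obtain the following.

**Corollary 2.** *On arbitrary digraphs, Ratio-RRSPP has a randomized quasi-polynomial $O(\log^2n)$-approximation algorithm. If $\mathcal{NP}\not\subseteq\bigcap_{\gamma>0}\mathrm{DTIME}(2^{n^\gamma})$, it has no deterministic quasi-polynomial $\log^{2-\gamma}n$-approximation algorithm for a fixed $\gamma>0$, even on planar digraphs with node degree at most three.*

## 5. Conclusions

On acyclic digraphs, the least maximum relative regret of a path can be approximated within any fixed factor above one in polynomial time, and an FPTAS is impossible unless $\mathcal P=\mathcal{NP}$. When cycles are allowed, independent intervals are as hard to handle as an arbitrary list of scenarios, and no harder, up to constant factors in the approximation ratio.

The exponent in the running time of the scheme grows with $1/\varepsilon$ and is far too large for computation, so a fast constant-ratio algorithm for acyclic digraphs would be useful. We also leave open whether a polylogarithmic ratio can be attained in polynomial time on all digraphs. By Theorem 2, this is equivalent to the same question for Minmax-SPP.
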